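# Tight Instance-Wise Error for Private Selection under Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelines that keep their budget in Gaussian DP (GDP) charge each Exponential mechanism for a whole Gaussian privacy curve, although its bounded-range (BR) curve leaves the tails unused. We ask how much accuracy the unused part can buy, and answer this for every input. Let $N(t)$ count the candidates, out of $d$, whose score is within $t$ of the best. Under the $\nu$-BR curve, the best error achievable with high probability is the *global* maximizer of $\log N(t)-\nu t$. Under the GDP guarantee to which $\nu$-BR converts, it is the *first local* maximizer of the same function, with the same $\nu$. More generally, for every monotone loss of polynomial growth, the optimal risk on each input is the value of a linear program over mixtures of BR privacy profiles. A new mechanism, *FirstPeak*, attains this value on all inputs at once. No mechanism beats it throughout a small neighbourhood of any input and its relabelings. The bounds match up to factors $1+o(1)$ in risk and privacy, at any additive resolution of larger order than $\sqrt{\log d}$, and this order cannot be improved.

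## 1 Introduction

Private selection, the task of choosing a nearly best candidate from a list, is a basic step in differentially private (DP) pipelines. Its standard solution is the Exponential mechanism (McSherry & Talwar, 2007), whose privacy is described by bounded range (Durfee & Rogers, 2019).

Ganev et al. (2026) derived the tight privacy profile of $\nu$-BR mechanisms and their tight GDP parameter $\mu(\nu)$. Chen et al. (2026) obtain the same parameter. The conversion is used in AIM-GDP, a version of the synthetic data algorithm AIM (McKenna et al., 2022) that pays $\mu(\nu)^2$ for each selection.

The conversion cannot be improved, because the two curves agree in total variation. Yet the Exponential mechanism never incurs a privacy loss above $\nu$, whereas the guarantee it pays for allows rare losses of any size. *Can another selection mechanism turn this allowance into accuracy, and exactly how much?*

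We answer this question as the number of candidates grows (Table 1). Our contributions are:

1. **The BR profile constrains all mechanisms.** Suppose that the number of good candidates grows at exponential rate $u$. Selecting among them then costs the $u$-BR profile, even for mechanisms that are not BR (Theorem 3.1).

2. **FirstPeak.** We give a mechanism that pays only this cost. It finds the first place where the growth slows down and suppresses everything behind it, at the price of a thin Gaussian tail in the privacy loss (Theorem 3.2).

3. **Instance optimality with constant one.** Together, these results determine the best success probability (Theorem 4.1) and the best risk under general losses (Theorem 4.3) on every input.

**Table 1: Best error at high confidence.**

| Guarantee | Error | Attained by | Ref. |
|---|---|---|---|
| $\nu$-BR curve, or pure $\nu$-DP | Global maximizer of $\log N(t)-\nu t$ | Exponential mechanism | Prop. 4.2 |
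| $\mu(\nu)$-GDP | First local maximizer of $\log N(t)-\nu t$ | FirstPeak | Thm. 4.1 |

## 2 Problem Statement

### 2.1 Motivation and Objective

*Worst-case error.* The Exponential mechanism has error $O(\log d/\nu)$. Lower bounds match this up to constant factors in several regimes (Bafna & Ullman, 2017; Steinke & Ullman, 2017; Epasto et al., 2020). Gaussian queries alone nearly attain the same order (Leeman & Manurangsi, 2025).

*Individual inputs under pure DP.* Permute-and-flip is never worse than the Exponential mechanism and is Pareto optimal among regular mechanisms on lattice inputs (McKenna & Sheldon, 2020). Asi & Duchi (2020) develop instance optimality relative to a local minimax benchmark. We use such a benchmark, with the input known only up to relabeling, as in Orlitsky & Suresh (2015).

*Inputs with a margin.* Relaxations of pure DP are known to help when a few candidates stand well apart from the rest (Chaudhuri et al., 2014; Bun et al., 2018). The closest algorithm to ours is the restricted exponential mechanism of Brown et al. (2021), whose safety follows from a ratio of level-set volumes and is checked by propose-test-release (Dwork & Lei, 2009). We borrow that design. Its hard cutoff is incompatible with GDP, so we replace the cutoff and its analysis. To our knowledge, none of these works identifies the leading constant of the optimal error under GDP.

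**Our goal.** We seek that constant on every input, together with one mechanism that attains it everywhere.

### 2.2 Technical Background

**Selection.** Given a query $q$ of sensitivity one over candidates $[d]$, put $x_y=q(S,y)/2$. Lower scores are better. As in McKenna & Sheldon (2020), a mechanism $M$ sees the data through its scores. It maps $x\in\mathbb R^d$ to a random candidate, and $x\simeq x'$ means $\|x-x'\|_\infty\le 1/2$. The Exponential mechanism $\mathrm{EM}_\nu$ returns $y$ with probability proportional to $e^{-\nu x_y}$. Write

$$L=\log d,\qquad \mathrm{err}_M(x)=x_{M(x)}-\min x,\qquad N_x(t)=\#\{y:x_y-\min x\le t\}.$$

**Profiles and GDP.** Let $H_{e^\varepsilon}(P\|Q)=\sup_E\,(P(E)-e^\varepsilon Q(E))$, which is jointly convex. The privacy profile of $M$ is $\delta_M(\varepsilon)=\sup_{x\simeq x'}H_{e^\varepsilon}(M(x)\|M(x'))$, for $\varepsilon\ge0$. We call $M$ *$\delta^\star$-private* if $\delta_M\le\delta^\star$ pointwise.

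We use the following facts from Dong et al. (2022). A mechanism is $\mu$-GDP exactly when it is $\delta^{\mathrm G}_\mu$-private, where

$$\delta^{\mathrm G}_\mu(\varepsilon)=\mathbb E\,(1-e^{\varepsilon-\omega})_+,\qquad \omega\sim\mathcal N(\mu^2/2,\mu^2).$$

Squared parameters add under adaptive composition, and inputs $k$ steps apart are protected with parameter $k\mu$. The privacy loss $\omega$ of a $\mu$-GDP mechanism satisfies $\mathbb E e^{t\omega}\le e^{t(t+1)\mu^2/2}$ for $t\ge0$.

A profile $\delta^\star$ is *regular* if it is continuous, is nonincreasing, tends to zero, and is at least $e^{-\kappa(1+\varepsilon^2)}$ for some $\kappa$. Gaussian profiles are regular, since $\log\delta^{\mathrm G}_\mu(\varepsilon)\sim-\varepsilon^2/(2\mu^2)$.

**Bounded range.** A pair $(P,Q)$ is $u$-BR if $\log(P/Q)$ takes values in an interval of length $u$. By Ganev et al. (2026, Theorem 3.1 and its proof), such a pair satisfies $H_{e^\varepsilon}(P\|Q)\le\delta_u(\varepsilon)$, where

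$$\delta_u(\varepsilon)=\frac{(e^{u/2}-e^{\varepsilon/2})_+^2}{e^u-1}=\max_{0\le \alpha\le1}\Big(\frac{\alpha e^u}{\alpha e^u+1-\alpha}-e^\varepsilon \alpha\Big).$$

Thus $\delta_u(\varepsilon)$ is nondecreasing and $\frac14$-Lipschitz in $u$, is at most $u/4$, and vanishes for $\varepsilon\ge u$. It tends to one as $u\to\infty$. Their Theorem 3.2 states that

$$\delta_\nu\le\delta^{\mathrm G}_{\mu(\nu)},\qquad \mu(\nu)=-2\Phi^{-1}\Big(\frac1{e^{\nu/2}+1}\Big),\tag{1}$$

where $\Phi$ is the standard normal CDF. At $\varepsilon=0$, both profiles equal $\tanh(\nu/4)$.

**Peaks.** Fix an integer *resolution* $r\ge1$. For a rate $u>0$, the *global peak* $G_u(x)$ is the smallest maximizer of $\log N_x(t)-ut$ over $t\ge0$. The *first peak* is the first point from which this function fails to increase over a step of length $r$:

$$T_u(x)=\min\{t\ge0:\ N_x(t+r)\le e^{ur}N_x(t)\}.$$

It is nonincreasing in $u$. Examining $t=0,r,2r,\dots$ and using $N_x\le d$ gives $T_u(x)\le L/u$. The minimum is attained because $N_x$ is a right-continuous step function.

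**Neighbourhoods.** Let $\mathcal B(x)$ be the set of vectors within $\ell_\infty$ distance $3r$ of a permutation of $x$. Relabelings must be included, since otherwise a mechanism tailored to $x$ could return its minimizer without looking at the data.

Asymptotic statements hold the privacy parameters fixed, are uniform in $x$, and assume

$$d\to\infty,\qquad r\le L,\qquad r/\sqrt L\to\infty.\tag{R}$$

## 3 New Building Blocks for Private Selection

**A lower bound for all mechanisms.** Near any input, an arbitrary mechanism does no better than drawing a rate $u$ at random, paying the profile $\delta_u$, and incurring the error $T_u$.

**Theorem 3.1.** *For every $\gamma>0$ and $\varepsilon_1,\dots,\varepsilon_n\ge0$ there is $r_0$ with the following property. For all $r\ge r_0$, all $d$, all $x\in\mathbb R^d$ and all mechanisms $M$, there is a finitely supported law $w$ on $[\gamma,\infty)$ such that*

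$$\int\delta_u(\varepsilon_i)\,w(du)\le\delta_M(\varepsilon_i)+\gamma\qquad(1\le i\le n),\tag{2}$$

*and, for every nondecreasing $\ell:\mathbb R\to[0,\infty)$,*

$$\int\ell(T_u(x))\,w(du)\le\sup_{x'\in\mathcal B(x)}\mathbb E\,\ell(\mathrm{err}_M(x')+r).\tag{3}$$

**A matching mechanism.** FirstPeak takes a finite set of rates $\mathcal U\subset(0,\infty)$ and a step $0<\gamma\le\min\mathcal U$. It also takes a *rule*, which maps estimates $(\hat T_u)_{u\in\mathcal U}$ to a law on $\mathcal U$. Set

$$s=\frac{\gamma r}{28(\max\mathcal U+\gamma)},\qquad \sigma=\frac{s}{\sqrt{2L}},\qquad m=\Big\lceil\frac{L}{\gamma s}\Big\rceil .$$

With $F_x(a)=\#\{y:x_y\le a\}$, define the *defect* of an anchor $a\in\mathbb R$ by

$$D_u(x,a)=\inf\{b\ge0:\ F_x(a+b)\ge1\ \text{ and }\ F_x(a+r-b)\le e^{ur}F_x(a+b)\}.$$

It measures how far the window $[a,a+r]$ is from being a window of slow growth.

> **Algorithm 1: FirstPeak.** All noise terms are independent.
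>
> 1. Let $a_0=\min x+\mathcal N(0,\sigma^2)$, and put $a_j=a_0+js$ for $0\le j\le m$.
> 2. For all $u\in\mathcal U$ and $0\le j\le m$, let $\tilde D_{u,j}=D_u(x,a_j)+\mathcal N(0,|\mathcal U|(m+1)\sigma^2)$. Let $j_u$ be the least $j$ with $\tilde D_{u,j}\le2s$, or $m$ if there is none. Put $\hat T_u=(j_u-2)s$.
> 3. Draw $\hat u$ from the law that the rule assigns to $\hat T$. Put $a=a_{j_{\hat u}}$ and $v=\hat u+\gamma$.
> 4. If $D_{\hat u}(x,a)+\mathcal N(0,\sigma^2)>4s$, return $\mathrm{EM}_v(x)$.
> 5. Otherwise return $y$ with probability proportional to $e^{-W(x_y-a)}$, where
> $$W(z)=v\,(z-6s)_++2L\,\min\Big\{1,\frac{(z-r+7s)_+}{s}\Big\}^2 .$$

The second term of $W$ is a *taper*. It suppresses the candidates behind the window, however many there are. Its slope grows linearly while the probability of reaching it decays like a Gaussian, so the privacy loss has a Gaussian tail. Apart from evaluating the rule, sorting and scanning the scores implements the algorithm in $O(d\log d)$ arithmetic operations under (R).

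**Theorem 3.2.** *Fix $\mathcal U$, $\gamma$, a regular profile $\delta^\star$, and $\theta>0$. Suppose that every law $w$ returned by the rule satisfies*

$$\sum_{u\in\mathcal U}w(u)\,\delta_{u+\gamma}\le(1-\theta)\,\delta^\star.\tag{4}$$

*Under (R), the following hold for all large $d$, uniformly over such rules and over $x$.*

1. *FirstPeak is $\delta^\star$-private.*
2. *With probability at least $1-e^{-\sqrt L}$, we have $\hat T_u\le T_u(x)$ for all $u\in\mathcal U$, and the error is at most $\hat T_{\hat u}+r$.*
3. *For each fixed $k$, the $k$-th moment of the error is $O(L^k)$.*

We prove the two theorems in Appendices A and B.

## 4 Applications

The proofs for this section are in Appendix C.

**Selection at a given confidence.** Define

$$p_\mu(u)=\min\Big\{1,\ \inf_{0\le\varepsilon<u}\frac{\delta^{\mathrm G}_\mu(\varepsilon)}{\delta_u(\varepsilon)}\Big\}.$$

**Theorem 4.1.** *Fix $\nu,u>0$, let $\mu=\mu(\nu)$, and assume (R).*

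1. *There is a $\mu$-GDP mechanism $A$ such that, for every $x$,*
$$\Pr[\mathrm{err}_A(x)\le T_u(x)+r]\ge p_\mu(u)-o(1).$$
2. *Uniformly over $\mu$-GDP mechanisms $M$ and inputs $x$,*
$$\inf_{x'\in\mathcal B(x)}\Pr[\mathrm{err}_M(x')<T_u(x)-r]\le p_\mu(u)+o(1).$$
3. *We have $p_\mu(u)=1$ if and only if $u\le\nu$.*

So $T_\nu$ can be reached with probability tending to one, and $\nu$ is the largest rate with this guarantee. The conversion (1), derived for BR mechanisms, is the exact threshold for all mechanisms. For large $d$, the mechanism $A$ can replace $\mathrm{EM}_\nu$ in AIM-GDP without changing the accounting.

**Comparison with the BR curve.** A $\delta_\nu$-private mechanism is $(\nu,0)$-DP. The usual utility analysis and a packing argument in the style of Hardt & Talwar (2010) locate the best error of such mechanisms at the global peak.

**Proposition 4.2.** *The following hold for every $x$, with constants depending only on $u$ and $\nu$.*

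1. *If $u<\nu$, then $\Pr[\mathrm{err}_{\mathrm{EM}_\nu}(x)>G_u(x)+r]=O(e^{-(\nu-u)r})$.*
2. *If $u>\nu$ and $M$ is $(\nu,0)$-DP, then some permutation $x'$ of $x$ has $\Pr[\mathrm{err}_M(x')\le G_u(x)-r]=O(e^{-(u-\nu)r})$.*

**General losses.** For a nondecreasing loss $\ell:\mathbb R\to[0,\infty)$ and a profile $\delta$, consider the linear program

$$V_\ell(\delta;x)=\inf\Big\{\int\ell(T_u(x))\,w(du):\ w\text{ is a law on }(0,\infty),\ \int\delta_u\,w(du)\le\delta\Big\}.$$

**Theorem 4.3.** *Fix a regular profile $\delta^\star$, $\eta\in(0,1)$ and $k\ge1$. Under (R), the following hold for all large $d$ and every nondecreasing $\ell$ with $0\le\ell(z)\le(1+z_+)^k$.*

1. *Every $\delta^\star$-private $M$ satisfies, for every $x$,*
$$\sup_{x'\in\mathcal B(x)}\mathbb E\,\ell(\mathrm{err}_M(x')+r)\ge(1-\eta)\,V_\ell\big((1+\eta)\delta^\star;x\big).$$
2. *A $\delta^\star$-private instance $A$ of FirstPeak satisfies, for every $x$,*
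$$\mathbb E\,\ell(\mathrm{err}_A(x)-r)\le(1+\eta)\,V_\ell\big((1-\eta)\delta^\star;x\big)+\eta.$$

**Corollary 4.4.** *Fix $\mu'>\mu>0$ and $\eta>0$. Under (R) and for all large $d$, there is a $\mu'$-GDP mechanism $A$ such that, for every $x$ and every $\mu$-GDP mechanism $M$, even one designed for $x$,*

$$\mathbb E\,\mathrm{err}_A(x)\le(1+\eta)\sup_{x'\in\mathcal B(x)}\mathbb E\,\mathrm{err}_M(x')+3r.$$

**The resolution.** The order $\sqrt L$ in (R) cannot be lowered in Theorem 4.1.

**Proposition 4.5.** *If a $\mu$-GDP mechanism has error at most $T_u(x)+r$ with probability at least $1/2$ on every $x$, then*

$$r+1\ge\Phi^{-1}(1-1/d)/\mu\sim\sqrt{2L}/\mu.$$

## 5 Examples

**A gain without a margin.** Let $\phi$ be continuous and piecewise linear with $\phi(0)=0$. Give it slopes $2\nu$, $\nu/2$, $2\nu$ and breakpoints $0.1L/\nu$ and $0.2L/\nu$, so that it reaches $L$ at $0.575L/\nu$. Put $x_y=\phi^{-1}(\log y)$. Then $N_x=\lfloor e^\phi\rfloor$ grows exponentially across the whole range of scores.

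Take $r=o(L)$ and $\nu/2<u<3\nu/2$. Then $T_u(x)=0.1L/\nu+O(r)$ and $G_u(x)=0.575L/\nu$. At the same GDP charge, FirstPeak improves on the Exponential mechanism by a factor $5.75-o(1)$. No $\mu(\nu)$-GDP mechanism gains a larger factor with probability tending to one throughout $\mathcal B(x)$.

**No gain for log-concave counts.** Suppose that $N_x=\lfloor e^\phi\rfloor$ with $\phi\ge0$ concave. Since $e^\phi/2\le N_x\le e^\phi$, the slope of $\phi$ beyond $T_u+r$ is at most $u+(\log2)/r$. Hence $G_{u'}\le T_u+2r$ whenever $(u'-u)r>2\log2$. By Proposition 4.2, $\mathrm{EM}_\nu$ already reaches $T_u+3r$ with high probability for every fixed $u<\nu$.

## 6 Conclusions

The gap between the BR curve and its Gaussian bound has a precise value for selection: it moves the error from the global peak of $\log N(t)-\nu t$ to the first peak. The BR profile gives the local cost of selection for every mechanism, and mixtures of these profiles determine the optimal risk under general losses.

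**Limitations.** The upper bounds are asymptotic in $d$, their constants are not optimized, and we report no experiments. The lower bounds under GDP hold over a neighbourhood rather than at a single input. All lower bounds concern mechanisms that see only the scores. We analyze one selection step and make no claim about the final error of a synthetic dataset.

## Appendix A: Proof of the Lower Bound

We build a grid of inputs near $x$ whose candidates fall into tied levels. Along each edge of the grid, every level realizes a generalized randomized response pair of Dong et al. (2020). Averaging over the grid prevents the mechanism from hiding this leakage by moving mass between levels.

**Proof of Theorem 3.1.** Let $m=\lceil4/\gamma\rceil$ and $A=(1-e^{-\gamma})e^{(r-nm)\gamma}$. Choose $r_0\ge nm$ so that every $r\ge r_0$ gives $A\ge2$ and

$$\frac{2(1+e^{\varepsilon_i})}{A-1}\le\frac\gamma4\qquad\text{for all }i.$$

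**Symmetrization.** Relabel the candidates uniformly at random before running $M$, and undo the relabeling afterwards. This increases neither $\delta_M$ nor the right side of (3). We may therefore assume that tied candidates are equally likely. After translating and sorting, we also assume $0=x_1\le\dots\le x_d$.

**Rates.** Let $\phi$ interpolate $\log N_x$ linearly between the multiples of $r$, and let $v_j$ be its slope on $[jr,(j+1)r]$. Then $T_u(x)\le jr$ whenever $u\ge v_j$.

Let $J$ be the first index with $v_J<\gamma$. If $J\le1$, then $T_\gamma(x)\le r$ and the point mass at $\gamma$ satisfies (2) and (3). Otherwise put $K=(J-1)r$ and

$$u_k=\min\{v_j:j\le\lfloor k/r\rfloor+1\}\quad(0\le k<K),\qquad u_K=\gamma.$$

These rates are nonincreasing and at least $\gamma$. For $k<K$, the slope of $\phi$ is at least $u_k$ on $[0,k+r+1]$. Moreover,

$$T_{u_k}(x)\le k+r\qquad(0\le k\le K).\tag{5}$$

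**The inputs.** Let $h_{i,k}=\min\{u_k,(u_k+\varepsilon_i)/2\}$, which is nonincreasing in $k$. For $\mathbf t\in\{0,\dots,m\}^n$ and $k<K$, define

$$c_k^{\mathbf t}=(1-e^{-\gamma})\exp\Big(\phi(k+r)-\sum_it_ih_{i,k}\Big),\qquad C_k^{\mathbf t}=\sum_{j=0}^kc_j^{\mathbf t},\qquad C_{-1}^{\mathbf t}=0.$$

The slope bound and $0\le h_{i,k}\le u_k$ give

$$c_{k+1}^{\mathbf t}\ge e^{u_k}c_k^{\mathbf t}\ \ (k+1<K),\qquad Ae^{\phi(k)}\le c_k^{\mathbf t}\le C_k^{\mathbf t}\le e^{\phi(k+r)}\le N_x(k+2r).\tag{6}$$

The upper bound on $C_k^{\mathbf t}$ follows by summing a geometric series of ratio $e^{-\gamma}$.

Give candidate $y$ the *level* $k^{\mathbf t}(y)=k<K$ if $C_{k-1}^{\mathbf t}<y\le C_k^{\mathbf t}$, and level $K$ if $y>C_{K-1}^{\mathbf t}$. Set

$$x^{\mathbf t}_y=\max\{k^{\mathbf t}(y),\,x_y-2r\}-\tfrac12\sum_it_i.$$

By (6), a candidate of level $k<K$ has $x_y\le k+2r$, so all candidates of that level are tied in $x^{\mathbf t}$. Level $0$ is nonempty, so every candidate of level $k\le K$ has error at least $k$.

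A candidate of level $k\ge1$ satisfies $y>e^{\phi(k-1)}\ge N_x(r\lfloor(k-1)/r\rfloor)$, and hence $x_y>k-r$. The maximum in the definition of $x_y^{\mathbf t}$ therefore lies in $[x_y-2r,x_y+r]$. Since $\sum_it_i\le r$, we have $x^{\mathbf t}\in\mathcal B(x)$.

**Neighbouring inputs.** Fix $i$ and $\mathbf t$ with $t_i<m$. Drop the indices $i$ and $\mathbf t$, and use primes for $\mathbf t+\mathbf e_i$. Thus $c_k'=e^{-h_k}c_k$. Put

$$\Delta_k=C_k-C_k',\qquad\beta_k=\frac{1-e^{-h_k}}{e^{u_k}-1}.$$

As functions of the rate, the numerator of $\beta_k$ is concave, the denominator is convex, and both vanish at zero. Their ratio is therefore nonincreasing in the rate, so $\beta_k$ is nondecreasing in $k$.

We claim that $\Delta_{k-1}\le\beta_kc_k$ for $k<K$. This holds at $k=0$. By induction and (6),

$$\Delta_k=\Delta_{k-1}+(1-e^{-h_k})c_k\le\beta_ke^{u_k}c_k\le\beta_{k+1}c_{k+1}.$$

Consequently,

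$$C_k'-C_{k-1}=c_k'-\Delta_{k-1}\ge\alpha_kc_k,\qquad \alpha_k:=e^{-h_k}-\beta_k=\frac{e^{u_k-h_k}-1}{e^{u_k}-1}\ge0.\tag{7}$$

In particular, $C_{k-1}\le C_k'\le C_k$. Each candidate's level thus rises by zero or one, which gives $x^{\mathbf t}\simeq x^{\mathbf t+\mathbf e_i}$.

**The test.** Let $E$ consist of the integers in the intervals $(C_{k-1},C_{k-1}+\alpha_kc_k]$ for $k<K$. By (7), the $k$-th interval lies in level $k$ of both inputs. Its length is a fraction $\alpha_k$ of $c_k$ and a fraction $\alpha_k'=e^{h_k}\alpha_k\le1$ of $c_k'$. Counting integers instead of lengths changes either fraction by at most $2/(A-1)$, because $c_k,c_k'\ge A$.

Let $\pi_k^{\mathbf t}$ be the probability that $M(x^{\mathbf t})$ has level $k$. The output is uniform within each level below $K$, so

$$\delta_M(\varepsilon_i)\ge\sum_{k<K}\big(\pi_k^{\mathbf t+\mathbf e_i}\alpha_k'-e^{\varepsilon_i}\pi_k^{\mathbf t}\alpha_k\big)-\frac\gamma4.\tag{8}$$

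The fractions do not depend on $\mathbf t$. Substituting the value of $h_k$ gives

$$\alpha_k'-e^{\varepsilon_i}\alpha_k=\frac{(e^{h_k}-e^{\varepsilon_i})(e^{u_k-h_k}-1)}{e^{u_k}-1}=\delta_{u_k}(\varepsilon_i).$$

**Averaging.** Let $\bar\pi_k$ be the average of $\pi_k^{\mathbf t}$ over $\mathbf t\in\{0,\dots,m-1\}^n$. The function $\mathbf t\mapsto\sum_{k<K}\pi_k^{\mathbf t}\alpha_k'$ takes values in $[0,1]$, so shifting this box by $\mathbf e_i$ changes its average by at most $1/m\le\gamma/4$. Averaging (8) yields

$$\sum_{k<K}\bar\pi_k\delta_{u_k}(\varepsilon_i)\le\delta_M(\varepsilon_i)+\frac\gamma2\qquad\text{for every }i.$$

Let $w$ be the law of $u_k$ when $k\sim\bar\pi$. Level $K$ contributes at most $\delta_\gamma\le\gamma/4$, which proves (2). By (5), the left side of (3) is at most $\sum_k\bar\pi_k\ell(k+r)$. This is at most the average of $\mathbb E\,\ell(\mathrm{err}_M(x^{\mathbf t})+r)$ over the box, which proves (3). ∎

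## Appendix B: Analysis of FirstPeak

Write $\lambda=s^2/L$ and $z_*=r-7s$. Under (R), $\lambda\to\infty$. We take $d$ large enough that $s\ge1$, $\lambda\ge4$ and $2e^{-\gamma r/2}\le1/2$.

The conditions defining $D_u$ are preserved when $b$ increases. If $b$ satisfies them at $(x,a)$, then $b+\|x-x'\|_\infty+|a-a'|$ satisfies them at $(x',a')$. Hence

$$|D_u(x,a)-D_u(x',a')|\le\|x-x'\|_\infty+|a-a'|,\qquad D_u(x,\min x+T_u(x))=0.\tag{9}$$

We first bound the probability of reaching the taper.

**Lemma B.1.** *Let $u\in\mathcal U$ and $v=u+\gamma$, and suppose that $D_u(x,a)<6s$. For $-1\le\xi\le s$, the output $y$ of Step 5 satisfies*

$$\Pr[x_y-a>z_*+\xi]\le2\exp(-\gamma r/2-\xi_+^2/\lambda).$$

**Proof.** Put $z_y=x_y-a$. The normalizing constant satisfies $Z\ge F_x(a+6s)\ge1$. At most $e^{ur}Z$ candidates have $z_y\le r-6s=z_*+s$. Whenever $z_y>z_*-1$, the linear part of $W$ is at least $v(r-14s)\ge ur+\gamma r/2$.

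The candidates with $z_*+\xi<z_y\le z_*+s$ thus have total probability at most $\exp(-\gamma r/2-2\xi_+^2/\lambda)$. Those with $z_y>z_*+s$ have total probability at most $d\,e^{-\gamma r/2-2L}=e^{-\gamma r/2-L}$. Finally, $L\ge\xi_+^2/\lambda$. ∎

**Proof of Theorem 3.2.** We prove privacy first, then accuracy.

**The Gaussian steps.** Fix $x\simeq x'$. Let $O$ be the transcript consisting of the noisy values and $\hat u$, with laws $\Pi$ and $\Pi'$ on the two inputs. By (9), each of the three Gaussian releases is $1/(2\sigma)$-GDP. So $O$ is $\mu_0$-GDP with $\mu_0^2=3/(2\lambda)$.

It follows that $\Pi$ and $\Pi'$ are $o(1)$ apart in total variation. By a Chernoff bound, their privacy loss $\omega_1$ satisfies

$$\Pi(\omega_1>\tau)\le\exp\Big(-\frac{(\tau-\mu_0^2/2)^2}{2\mu_0^2}\Big)\le e^{-\lambda\tau^2/16}\qquad(\tau\ge1).\tag{10}$$

Call $O$ *unsafe* if it leads to Step 5 although $D_{\hat u}(x,a)>5s$. This has $\Pi$-probability at most $e^{-s^2/(2\sigma^2)}=e^{-L}$.

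**The final draw.** Let $P_O,P_O'$ be the conditional laws of the output, and let $\omega_2=\log(P_O/P_O')$. We claim that every safe $O$ satisfies

$$H_{e^\varepsilon}(P_O\|P_O')\le\delta_v(\varepsilon)+2(1+e^\varepsilon)e^{-\gamma r/2},\tag{11}$$

$$P_O(\omega_2>v+1+\tau)\le e^{-\lambda\tau^2/4}\qquad(\tau\ge0).\tag{12}$$

Both are immediate if the algorithm returns $\mathrm{EM}_v$. Otherwise, Lemma B.1 applies to both inputs by (9). Put $z_y=x_y-a$, $z_y'=x_y'-a$ and $Y=\{y:z_y\le z_*-1/2\}$.

By the lemma with $\xi=-1$, the complement of $Y$ has probability at most $2e^{-\gamma r/2}$ under both laws. On $Y$, the taper vanishes for both inputs and $|W(z_y')-W(z_y)|\le v/2$. The two laws conditioned on $Y$ therefore form a $v$-BR pair, which proves (11).

The same facts give $Z'\le2\sum_{y\in Y}e^{-W(z_y')}\le2e^{v/2}Z$ for the normalizing constants. The taper has slope $4\xi/\lambda$ at $z_*+\xi$ for $0<\xi<s$, and is constant outside this range. Hence

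$$\omega_2(y)=W(z_y')-W(z_y)+\log\frac{Z'}Z\le v+\log2+\frac1\lambda+\frac2\lambda\min\{s,(z_y-z_*)_+\}.$$

Since $\log2+1/\lambda\le1$, the event in (12) requires $\lambda\tau/2<s$ and $z_y>z_*+\lambda\tau/2$. Lemma B.1 now gives (12).

**Large $\varepsilon$.** The function $W$ is $(v+4L/s)$-Lipschitz, so even an unsafe $O$ has $\omega_2\le v+4L/s$. Unsafe transcripts thus contribute to the event $\omega_2>v+1+\tau$ only if $\tau<4L/s$. In that case their probability is at most $e^{-L}\le e^{-\lambda\tau^2/16}$.

Let $\varepsilon_0=\max\mathcal U+\gamma+1$. The transcript and the output together have privacy loss $\omega_1+\omega_2$. For $\varepsilon=\varepsilon_0+2\tau$ with $\tau\ge1$, the bounds (10) and (12) give

$$H_{e^\varepsilon}\big(\textstyle\int P_O\,d\Pi\,\big\|\int P_O'\,d\Pi'\big)\le\Pr[\omega_1+\omega_2>\varepsilon]\le3e^{-\lambda\tau^2/16}.$$

Regularity gives $\delta^\star(\varepsilon_0+2\tau)\ge e^{-\kappa'\tau^2}$ for a constant $\kappa'$. So the right side is at most $\delta^\star(\varepsilon)$ for all $\tau\ge1$ once $\lambda$ is large.

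**Small $\varepsilon$.** For $\varepsilon\le\varepsilon_0+2$, replacing $\Pi'$ by $\Pi$ changes the divergence by $o(1)$. Joint convexity, (11), the bound on unsafe transcripts, and (4) then bound the divergence by

$$\mathbb E_\Pi\,\delta_{\hat u+\gamma}(\varepsilon)+o(1)\le(1-\theta)\delta^\star(\varepsilon)+o(1).$$

The error term is uniform, and $\delta^\star\ge\delta^\star(\varepsilon_0+2)>0$ on this range. This proves part 1.

**Accuracy.** Put $R=|\mathcal U|(m+1)$, which is $o(\sqrt L)$. Except with probability $4e^{-L}+2Re^{-L/R}$, every noise term has magnitude at most $s$. Assume this, and fix $u\in\mathcal U$.

The point $a^*=\min x+T_u(x)$ lies in $[a_0-s,a_m+s]$, so some $a_j$ is within $s$ of it. By (9), $\tilde D_{u,j}\le2s$. Hence $a_{j_u}\le a^*+s$, which gives $j_us\le T_u(x)+2s$, that is, $\hat T_u\le T_u(x)$.

Also $D_u(x,a_{j_u})\le3s$, so the algorithm reaches Step 5. By Lemma B.1, except with probability $2e^{-\gamma r/2}$ its error is at most

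$$a+z_*-\min x\le j_{\hat u}s+s+r-7s\le\hat T_{\hat u}+r.$$

Under (R), the failure probabilities sum to less than $e^{-\sqrt L}$ for large $d$. This proves part 2.

**Moments.** In either branch, the penalty is nondecreasing in $x_y$ and has slope at least $\gamma$ beyond $c=\max\{\min x,a+6s\}$. Comparison with the best candidate gives $\Pr[x_y>c+t\mid O]\le de^{-\gamma t}$. Moreover, $c-\min x\le|a_0-\min x|+(m+6)s$, and both $\sigma$ and $(m+6)s$ are $O(L)$. This proves part 3. ∎

## Appendix C: Proofs for the Applications

**Proof of Theorem 4.1.** For part 1, fix $0<p<p_\mu(u)$. Take $\gamma<u$, $\mathcal U=\{\gamma,u\}$, and the constant rule that gives mass $p$ to $u$. The mixture $p\delta_{u+\gamma}+(1-p)\delta_{2\gamma}$ vanishes for $\varepsilon\ge2u$ and is at most

$$p\delta_u+\frac\gamma2\le\frac{p}{p_\mu(u)}\,\delta^{\mathrm G}_\mu+\frac\gamma2.$$

So (4) holds when $\gamma$ and $\theta$ are small. Theorem 3.2 gives success probability at least $p-e^{-\sqrt L}$. Let $p$ increase to $p_\mu(u)$ sufficiently slowly with $d$.

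For part 2, apply Theorem 3.1 with a single $\varepsilon<u$ and with $\ell(z)=\mathbf 1[z\ge T_u(x)]$. Every rate $u'\le u$ has $\ell(T_{u'}(x))=1$. The infimum in question is therefore at most

$$w((u,\infty))\le\frac{\delta^{\mathrm G}_\mu(\varepsilon)+\gamma}{\delta_u(\varepsilon)}.$$

Since $r\to\infty$, both $\gamma$ and $\varepsilon$ are arbitrary.

Part 3 follows from (1) when $u\le\nu$, and from $\delta_u(0)=\tanh(u/4)>\delta^{\mathrm G}_\mu(0)$ when $u>\nu$. ∎

**Proof of Proposition 4.2.** Take $\min x=0$, and write $G=G_u(x)$ and $N=N_x$. Then $N(t)\le N(G)e^{u(t-G)}$ for all $t\ge0$.

For part 1, the normalizing constant is at least $N(G)e^{-\nu G}$, whereas

$$\sum_{x_y>G+r}e^{-\nu x_y}\le\int_{G+r}^\infty\nu e^{-\nu t}N(t)\,dt\le N(G)e^{-\nu G}\,\frac{\nu\,e^{-(\nu-u)r}}{\nu-u}.$$

For part 2, it suffices to bound the average over permutations, so we symmetrize $M$ as in Appendix A. Consider a candidate $y$ with $G-x_y\in[j,j+1)$ for an integer $j\ge r$. Raise all scores in $[x_y,G]$ to $G$, then subtract $(j+1)/2$ from every score.

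The resulting vector is at most $j+1$ steps from $x$. In it, $y$ is tied with at least $N(G)-N(G-j)\ge(1-e^{-u})N(G)$ candidates. Group privacy gives

$$\Pr[M(x)=y]\le\frac{e^{\nu(j+1)}}{(1-e^{-u})N(G)}.$$

There are at most $e^{-uj}N(G)$ such candidates. Summing over $j\ge r$ proves the claim. ∎

**Proof of Theorem 4.3.** Choose $\bar\varepsilon$ with $\delta^\star(\bar\varepsilon)\le\eta/8$, and then $U>\bar\varepsilon$ with $\delta_U(\bar\varepsilon)\ge1/2$. For any law $w$,

$$\int\delta_u(\bar\varepsilon)\,w(du)\le2\delta^\star(\bar\varepsilon)\quad\Longrightarrow\quad w((U,\infty))\le\eta/2.\tag{13}$$

Choose $\gamma\le\min\{1,\frac\eta2\delta^\star(U+1)\}$ such that $U/\gamma$ is an integer.

**Lower bound.** Take a grid $0=\varepsilon_1<\dots<\varepsilon_n=U$ that contains $\bar\varepsilon$, such that $\delta^\star$ drops by at most $\gamma$ between consecutive points. Let $w$ be the law from Theorem 3.1. It satisfies the hypothesis of (13). Let $w'$ be $w$ conditioned on $u\le U$.

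Since $\delta_u$ is nondecreasing in $u$, this conditioning does not increase the mixed profile. For $\varepsilon\in[\varepsilon_i,\varepsilon_{i+1}]$, we obtain

$$\int\delta_u(\varepsilon)\,w'(du)\le\delta^\star(\varepsilon_i)+\gamma\le\delta^\star(\varepsilon)+2\gamma\le(1+\eta)\delta^\star(\varepsilon).$$

For $\varepsilon\ge U$ the left side vanishes, so $w'$ is feasible for $(1+\eta)\delta^\star$. Finally, $\int\ell(T_u)\,dw\ge(1-\eta)\int\ell(T_u)\,dw'$, and (3) proves part 1.

**Upper bound.** Let $\mathcal U=\{\gamma,2\gamma,\dots,U\}$. Let $\mathcal W$ be the compact set of laws on $\mathcal U$ that satisfy (4) with $\theta=\eta/2$.

Take any $w$ that is feasible for $(1-\eta)\delta^\star$. Such laws exist, for example a point mass near zero. Round each rate $u$ to $\tilde u=\min\{U,\gamma\lceil u/\gamma\rceil\}$. Then $\delta_{\tilde u+\gamma}\le\delta_u+\gamma/2$, and $\delta_{\tilde u+\gamma}$ vanishes beyond $U+1$. The rounded law thus lies in $\mathcal W$.

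By (13) and monotonicity, $\ell(T_U)\le2\int\ell(T_u)\,dw$. Therefore

$$\int\ell(T_{\tilde u})\,dw\le\int\ell(T_u)\,dw+\frac\eta2\,\ell(T_U)\le(1+\eta)\int\ell(T_u)\,dw.\tag{14}$$

Run FirstPeak with the rule that minimizes $\sum_uw(u)\ell(\hat T_u)$ over $\mathcal W$. It is $\delta^\star$-private by Theorem 3.2. Let $\mathcal E$ be the event in part 2 of that theorem. Conditioning on $\hat T$ gives

$$\mathbb E[\ell(\mathrm{err}_A(x)-r);\mathcal E]\le\mathbb E[\ell(\hat T_{\hat u});\ \hat T_u\le T_u(x)\text{ for all }u]\le\min_{w\in\mathcal W}\sum_uw(u)\ell(T_u(x)).$$

By (14), this is at most $(1+\eta)V_\ell((1-\eta)\delta^\star;x)$. By Cauchy–Schwarz and the moment bound, the complement of $\mathcal E$ contributes $O(L^ke^{-\sqrt L/2})$, which is eventually below $\eta$. ∎

**Proof of Corollary 4.4.** The ratio $\delta^{\mathrm G}_{\mu'}/\delta^{\mathrm G}_\mu$ is continuous, exceeds one, and tends to infinity. Hence $(1+\zeta)\delta^{\mathrm G}_\mu\le(1-\zeta)\delta^{\mathrm G}_{\mu'}$ for all small $\zeta>0$. Apply Theorem 4.3 with tolerance $\zeta$ and $\ell(z)=z_+$, using part 1 for $\mu$ and part 2 for $\mu'$. This gives

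$$\mathbb E\,\mathrm{err}_A(x)\le r+\zeta+\frac{1+\zeta}{1-\zeta}\Big(\sup_{x'\in\mathcal B(x)}\mathbb E\,\mathrm{err}_M(x')+r\Big).$$

Taking $\zeta$ small proves the claim. ∎

**Proof of Proposition 4.5.** On the zero vector, some candidate $y$ has probability at most $1/d$. Let $x$ equal $-(r+1)/2$ at $y$ and $(r+1)/2$ elsewhere. Then $T_u(x)=0$, and every other candidate has error $r+1$. The mechanism must therefore return $y$ on $x$ with probability at least $1/2$. The two inputs are $r+1$ steps apart, so group privacy gives $1/2\le\Phi(\Phi^{-1}(1/d)+(r+1)\mu)$, which is the stated bound. ∎
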